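\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\out}{P_{out}}
\newcommand{\Vn}{V_{\mathrm{none}}}
\newcommand{\Vf}{V_{\mathrm{full}}}

\begin{document}

\title{Jamming over Parallel Nakagami Slow Fading Channels: The Equilibrium without Feedback, and When Feedback Hurts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transmitter and a jammer with long-term power constraints compete over the outage probability of a fixed-rate link made of $M$ parallel slow fading subchannels. Amariucai, Wei and Kannan left this game open for $M\geq2$ when no channel state information (CSI) is fed back. From numerical results for $M=1$ they concluded that feedback helps the transmitter, even though the jammer overhears it. We address both points for i.i.d.\ Nakagami fading and positive noise power. Without feedback, and for every $M$, rate and pair of budgets, both players spread their power equally over all subchannels in every equilibrium, at a random level that takes finitely many values. Full feedback helps at low transmitter power, but it strictly hurts at high power whenever the diversity order is at least one, which includes Rayleigh fading for all $M$. We also bound the outage probability above and below, for general fading, by two expressions that hold for every public feedback rule. For Nakagami fading without ambient noise, these bounds differ by order $1/M$, and we find the best rule up to $o(1/M)$. If the limiting outage probability exceeds $1/2$, full feedback is best. If it is below $1/2$, full feedback is the worst rule to this accuracy, and the best one reports how unusual the channel is without saying whether it is good or bad.
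\end{abstract}

\section{Introduction}

A receiver that sends its channel estimate back to the transmitter must expect a jammer to hear it too. The designer of a jammed multi-carrier link therefore has to decide what to feed back, if anything. This requires knowing what can be achieved with no feedback at all.

We use the model of Amariucai, Wei and Kannan \cite{awk}. A codeword spans a frame of $M$ blocks, whose power gains $\bh=(h_1,\dots,h_M)\in(0,\infty)^M$ are known to the receiver. On block $m$ the transmitter uses a Gaussian codebook of power $P_m$, and the jammer sends Gaussian noise of power $J_m$. The frame is in outage if
\[
I_M=\frac1M\sum_{m=1}^M\log\Big(1+\frac{h_mP_m}{J_m+\sigma^2}\Big)<R,
\]
where $R>0$ is the fixed rate and $\sigma^2\ge0$ is the ambient noise power. For $\sigma^2=0$ we set $0/0=0$ and $x/0=\infty$ if $x>0$.

Before each frame the receiver broadcasts a message $S$, which is a possibly randomized function of $\bh$. Each player then draws a power vector using $S$ and private randomness. Thus $\mathbf P$, $\mathbf J$ and $\bh$ are conditionally independent given $S$. The long-term constraints are $\E\bar P\le\cP$ and $\E\bar J\le\cJ$, where $\cP,\cJ>0$ and a bar denotes the average of a vector's entries. The transmitter minimizes the outage probability and the jammer maximizes it. We adopt three conventions.
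\begin{itemize}
\item $V_S$ is the value of the game. We write $\Vn$ when $S$ is constant and $\Vf$ when $S=\bh$. Our upper bounds come from transmitter strategies and our lower bounds from jammer strategies, so all of them hold for both the minimax and the maximin value in mixed strategies.
\item A vector is \emph{flat} if it is a multiple of $\one=(1,\dots,1)$.
\item \emph{Nakagami fading} means that the $h_m$ are i.i.d.\ with density $x^{a-1}e^{-x}/\Gamma(a)$, $a>0$. The scale is absorbed into $\cP$. Rayleigh fading is $a=1$, and the diversity order is $Ma$.
\end{itemize}

Without fading, the game was solved by Hughes and Narayan \cite{hn}, building on Bell and Cover \cite{bc}. Fast fading is treated in \cite{aw}, and in \cite{su} with mutual information as payoff. For slow fading without feedback, \cite{awk} analyzes only $M=1$. The obstacle for $M\ge2$ is that the outage probability is neither convex nor concave in the power vectors. Even with no jammer and a per-frame constraint, its minimization is the parallel-channel analogue of Telatar's problem \cite{tel}, where equal power can be suboptimal \cite{aht,lyg}.

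Feedback is known to help when there is no jammer \cite{ctb}. The paper \cite{awk} concludes that it also helps against a jammer, and expects the benefit to become marginal as $M$ grows. The same question is studied in \cite{wkcr} with mutual information and the Chernoff bound as payoffs. Choosing $S$ is a problem of information design \cite{kg}, and related disclosure problems for General Lotto games appear in \cite{pb}.

We prove the following results.
\begin{itemize}
\item Under Nakagami fading and flat interference, every unequal transmitter allocation is beaten by a flat one with a random level and the same mean. For $\sigma^2>0$ this reduces the game without feedback, for every $M$, to a scalar game whose optimal strategies are finitely supported (Theorems \ref{t:flat} and \ref{t:eq}).
\item For any fading law with two finite moments specified below, we give upper and lower bounds on $V_S$ that do not depend on $S$ (Theorem \ref{t:bounds}).
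\item For Nakagami fading with $Ma\ge1$ and $\sigma^2>0$, full feedback helps when $\cP$ is small and hurts when $\cP$ is large (Theorem \ref{t:rev}). The conclusion of \cite{awk} thus fails for highly reliable links.
\item For Nakagami fading, $\sigma^2=0$ and $M\to\infty$, we determine the least outage probability over all feedback rules up to $o(1/M)$, provided its limit is not $1/2$ (Theorem \ref{t:large}).
\end{itemize}

Section \ref{s:none} treats the game without feedback, and Section \ref{s:any} treats arbitrary feedback. Section \ref{s:rev} compares the two extremes, and Section \ref{s:large} optimizes the feedback for large $M$. The longer proofs are in the appendices.

\section{CSI at the Receiver Only. Equilibrium of Mixed Strategies for Every $M$}\label{s:none}

\subsection{Allocating power inside a frame}

For deterministic vectors $\mathbf p\in[0,\infty)^M$ and $\mathbf n\in(0,\infty)^M$, let
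\[
\out(\mathbf p,\mathbf n)=\Pr\Big(\sum_m\log(1+h_mp_m/n_m)<MR\Big).
\]
This function is continuous, because the sum has no atom at $MR$.

\begin{thm}\label{t:flat}
Assume Nakagami fading.

(I) For every non-flat $\mathbf p$ there is a random variable $W\ge0$ with $\E W=\bar p$ such that, for all $n>0$ and $R>0$,
\[
\E\,\out(W\one,n\one)<\out(\mathbf p,n\one).
\]

(II) For every non-flat $\mathbf n$ and all $p>0$ and $R>0$, we have $\out(p\one,\mathbf n)<\out(p\one,\bar n\one)$.
\end{thm}

Part (II) is an instance of the majorization theorem of Marshall and Olkin \cite{mo}, and we include a direct proof. In part (I) we condition on a sum, a device familiar from tests of homogeneity \cite{cs}. The role of the random level is to make the two sums equal in law.

\begin{IEEEproof}
(I) Suppose $p_1\ne p_2$. The ratio $B=h_1/(h_1+h_2)$ has the Beta$(a,a)$ law and is independent of $h_1+h_2$. Let $B'$ be a copy of $B$ independent of $\bh$, and put $W_1=p_1B'+p_2(1-B')$. Compare the two pairs of received powers
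\[
(x_1,x_2)=(p_1h_1,p_2h_2)\qquad\text{and}\qquad(x_1,x_2)=(W_1h_1,W_1h_2).
\]
The sum $s=x_1+x_2$ has the same law for both pairs. Given $s$, the imbalance $D=|x_1-x_2|/s$ has density on $(0,1)$ proportional to
\[
(1-D^2)^{a-1}\cosh\Big(\frac{sD}{2}\Big(\frac1{p_1}-\frac1{p_2}\Big)\Big)\qquad\text{and}\qquad(1-D^2)^{a-1},
\]
respectively. (If $p_1p_2=0$, then $D=1$ for the first pair.) The likelihood ratio is strictly increasing. Hence $\Pr(D>d\mid s)$ is strictly larger for the first pair, for every $d\in(0,1)$.

Let $r$ be the contribution of the other $M-2$ blocks to the sum of logarithms. Outage occurs when
\[
\Big(1+\frac{x_1}n\Big)\Big(1+\frac{x_2}n\Big)=1+\frac sn+\frac{s^2(1-D^2)}{4n^2}<e^{MR-r}.
\]
Given $(s,r)$, this says that $D$ exceeds a threshold. The threshold lies in $(0,1)$ with positive probability, because $\Pr(r<MR)>0$ and $s$ has a positive density on $(0,\infty)$. So replacing $(p_1,p_2)$ by $(W_1,W_1)$ strictly lowers the expected outage probability. It also preserves the expected power.

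Now apply this step repeatedly to the largest and smallest entries, with fresh randomness each time. Since $\mathrm{Var}\,B=1/(8a+4)$,
\[
p_1^2+p_2^2-2\E W_1^2=\frac{a}{2a+1}(p_1-p_2)^2 .
\]
The expected squared ranges of the successive vectors are therefore summable. The nested intervals $[\min_mp_m,\max_mp_m]$ thus shrink almost surely to a point $W$. Bounded convergence gives $\E W=\bar p$ and the stated inequality. The construction involves neither $n$ nor $R$.

(II) Write $h_1=\rho e^{T}$ and $h_2=\rho e^{-T}$. Given $\rho$, the density of $T$ is proportional to $\exp(-2\rho\cosh T)$, which is even and unimodal. Hence $|T+\delta|$ is stochastically at least as large as $|T|$, for every $\delta$. With $n'=\sqrt{n_1n_2}$ and $\delta=\frac12\log(n_2/n_1)$,
\[
\Big(1+\frac{ph_1}{n_1}\Big)\Big(1+\frac{ph_2}{n_2}\Big)=1+\frac{2p\rho}{n'}\cosh(T+\delta)+\Big(\frac{p\rho}{n'}\Big)^2 .
\]
So replacing $(n_1,n_2)$ by $(n',n')$ does not lower the outage probability. Repeating this on the largest and smallest entries drives all entries to their geometric mean. That mean is less than $\bar n$, and $\out(p\one,n\one)$ is strictly increasing in $n$.
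\end{IEEEproof}

Symmetry alone does not give part (I). Take $M=2$, $n=1$, $e^R=2$, and independent gains uniform on $\{0,1\}$. The vector $(3,0)$ succeeds with probability $1/2$ at average power $3/2$. A flat level $w$ succeeds with probability at most $w/4$, so a random level of mean $3/2$ succeeds with probability at most $3/8$.

\subsection{Allocating power across frames}

Define the \emph{required signal-to-interference ratio} $\theta=\theta(\bh)$ and the \emph{effective gain} $g$ of a frame by
\begin{equation}\label{e:theta}
\frac1M\sum_m\log(1+\theta h_m)=R,\qquad g=1/\theta .
\end{equation}
Concavity of the logarithm gives $g\le\bar h/(e^R-1)$. Let $\Phi(x)=\Pr(g<x)$. For Nakagami fading $\E g<\infty$, and
\begin{equation}\label{e:Phi}
\Phi(x)=\frac{x^{Ma}}{\Gamma(a)^M}\int_{\mathcal O}e^{-x\sum_my_m}\prod_my_m^{a-1}\,d\mathbf y ,
\end{equation}
where $\mathcal O=\{\mathbf y\ge0:\sum_m\log(1+y_m)<MR\}$ is a bounded set. Flat powers $p$ and $j$ give the outage probability
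\[
K(p,j)=\Phi\big((j+\sigma^2)/p\big),\qquad K(0,j)=1 .
\]

\begin{thm}\label{t:eq}
Assume Nakagami fading and $\sigma^2>0$. For all $M,R,\cP,\cJ$, the game without feedback has a Nash equilibrium. A pair of strategies is an equilibrium if and only if $\mathbf P=X\one$ and $\mathbf J=Y\one$ almost surely, where $\E X=\cP$, $\E Y=\cJ$, and for some $\lambda,\mu>0$, almost surely,
\begin{equation}\label{e:kkt}
X\in\arg\min_{p\ge0}\big\{\E K(p,Y)+\lambda p\big\},\qquad Y\in\arg\max_{j\ge0}\big\{\E K(X,j)-\mu j\big\}.
\end{equation}
In every equilibrium, $X$ and $Y$ take finitely many values.
\end{thm}

\begin{IEEEproof}
The kernel $K$ is bounded and continuous on $[0,\infty)^2$. The laws on $[0,\infty)$ whose mean is at most a given number form a convex, weakly compact set. By Sion's minimax theorem, the scalar game with payoff $\E K(X,Y)$ has a saddle point. Its value is less than $1$, so $\Pr(X>0)>0$.

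By Theorem \ref{t:flat}, no deviation to non-flat vectors is profitable, so $(X\one,Y\one)$ is an equilibrium of the full game. Any other optimal strategy is a best response to $Y\one$ or to $X\one$. It is therefore flat, because the inequalities in Theorem \ref{t:flat} are strict. The equilibria are thus exactly the saddle points of the scalar game.

Fix such a saddle point and put $u(p)=1-\E K(p,Y)$. This function is bounded and strictly increasing. The maximum of $\E u(X')$ over laws with $\E X'\le b$ is then concave and strictly increasing in $b$. It has a supergradient $\lambda>0$ at $b=\cP$, whence
\[
u(p)-\lambda p\le\E u(X)-\lambda\cP\qquad\text{for all }p\ge0 .
\]
Averaging over $p=X$ shows that $\E X=\cP$ and that equality holds at $p=X$ almost surely. The same argument applies to $w(j)=\E K(X,j)$. This proves that (\ref{e:kkt}) is necessary. Averaging (\ref{e:kkt}) against any competing strategy proves that it is sufficient.

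It remains to show that the two sets in (\ref{e:kkt}) are finite. They are bounded, because $u$ and $w$ are bounded. By (\ref{e:Phi}), $\Phi$ is holomorphic in the sector $|\arg x|<\pi/3$, where
\[
|\Phi(x)|\le(|x|/\mathrm{Re}\,x)^{Ma}\,\Phi(\mathrm{Re}\,x)\le2^{Ma}.
\]
So $u(p)-\lambda p$ is analytic for $p>0$, and $w(j)-\mu j$ is analytic for $j>-\sigma^2$. Neither is constant, so the only possible accumulation point of either set is $p=0$. But $u(p)\le\Pr(g\ge\sigma^2/p)=o(p)$ as $p\to0$, since $\E g<\infty$. Hence $u(p)-\lambda p<0=u(0)$ for small $p>0$, which excludes this possibility.
\end{IEEEproof}

The use of analyticity to obtain discrete strategies is classical; see \cite{ew} for contests.

\medskip
\noindent{\bf\emph{Particular case: $M=1$}}
\smallskip

For Rayleigh fading, $K(p,j)=1-\exp(-(e^R-1)(j+\sigma^2)/p)$ is concave in $j$, so $Y=\cJ$ is always a best response. Put $p_0=(e^R-1)(\cJ+\sigma^2)$. The concave envelope of $e^{-p_0/p}$ is linear on $[0,p_0]$ and equals the function beyond $p_0$. Hence
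\begin{equation}\label{e:M1}
\Vn=\begin{cases}1-e^{-p_0/\cP},&\cP\ge p_0,\\ 1-\cP/(ep_0),&\cP<p_0.\end{cases}
\end{equation}
In the second case the transmitter uses power $p_0$ with probability $\cP/p_0$ and is otherwise silent. The constant-power equilibrium stated in \cite[Sec.~V]{awk} is thus valid only for $\cP\ge p_0$. The convexity of $K(p,\cJ)$ asserted there fails for $p<p_0/2$.

\section{Arbitrary Public Feedback. Bounds on the Outage Probability}\label{s:any}

In this section $\bh$ has any law on $(0,\infty)^M$, and $\sigma^2\ge0$. Define the weights
\[
q_m=\frac{\theta h_m}{1+\theta h_m},\qquad \pi_m=\frac{q_m}{\sum_iq_i},
\]
and let $s_m=P_m/(J_m+\sigma^2)$.

\begin{lemma}\label{l:tan}
(I) If $I_M\ge R$, then $g\sum_m\pi_ms_m\ge1$.

(II) If $I_M<R$ and all $s_m>0$, then $\sum_m\pi_m\log(\theta/s_m)>0$, and hence $\theta\sum_m\pi_m/s_m>1$.
\end{lemma}

\begin{IEEEproof}
We may assume that all $s_m$ are finite. The function $\log(1+h_ms)$ is concave in $s$ and convex in $\log s$. Its two tangents at $s=\theta$ give
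\[
\sum_mq_m\log(s_m/\theta)\le M(I_M-R)\le\sum_mq_m(s_m/\theta-1).
\]
The last claim follows from $\log x\le x-1$.
\end{IEEEproof}

Let
\[
L(x)=\begin{cases}x/2,&x\le1,\\1-1/(2x),&x\ge1.\end{cases}
\]
This is the value of the General Lotto game \cite{bc,hart}. It is increasing and concave, and $L(1/x)=1-L(x)$. The next lemma is the standard Lotto strategy, adapted to a public state.

\begin{lemma}\label{l:lotto}
Let $\rho\in(0,\infty)$ be a function of $S$, and let $A,B>0$. One can generate from $S$ a variable $X\ge0$ with $\E X=A$ and the following property. If $Z\ge0$ is conditionally independent of $X$ given $S$ and $\E Z\le B$, then $\Pr(X\le\rho Z)\le\E L(\rho B/A)$.
\end{lemma}

\begin{IEEEproof}
Put $r=\rho B/A$, $\varphi=\frac12\E\min(r,1/r)$ and $k=A/\varphi$. If $r\le1$, take $X$ uniform on $[0,kr]$. If $r>1$, take $X$ uniform on $[0,k]$ with probability $1/r$, and $X=0$ otherwise. Then $\E X=k\varphi=A$. In both cases
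\[
\Pr(X\le\rho z\mid S)\le(1-1/r)_++\varphi z/B .
\]
Averaging gives the bound $\E(1-1/r)_++\varphi=\E L(r)$.
\end{IEEEproof}

\begin{thm}\label{t:bounds}
If $\E\theta$ and $\E g$ are finite, then for every feedback rule $S$,
\begin{equation}\label{e:bounds}
L\Big(\frac{\cJ}{\cP\,\E g}\Big)\le\E L\Big(\frac{\cJ}{\cP\,\E[g|S]}\Big)\le V_S\le\E L\Big(\frac{(\cJ+\sigma^2)\E[\theta|S]}{\cP}\Big)\le L\Big(\frac{(\cJ+\sigma^2)\E\theta}{\cP}\Big).
\end{equation}
For $S=\bh$ the two inner bounds need no moment assumption. In particular $\Vf\ge\E L(\theta\cJ/\cP)$, with equality if $\sigma^2=0$.
\end{thm}

\begin{IEEEproof}
For the upper bound, let $\alpha_m=\E[\theta\pi_m|S]$ and $\rho=\sum_m\alpha_m=\E[\theta|S]$. The transmitter plays $P_m=MX\alpha_m/\rho$, so that $\bar P=X$. By Lemma \ref{l:tan}(II), outage implies $X\le\rho Z$, where
\begin{equation}\label{e:Z}
Z=\frac1M\sum_m(J_m+\sigma^2)\frac{\theta\pi_m}{\alpha_m}.
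\end{equation}
Since $\mathbf J$ and $\bh$ are conditionally independent given $S$, we have $\E Z\le\cJ+\sigma^2$. Choose $X$ by Lemma \ref{l:lotto} with $A=\cP$ and $B=\cJ+\sigma^2$.

For the lower bound, let $\beta_m=\E[g\pi_m|S]$ and $\rho=\E[g|S]$. The jammer plays $J_m=MY\beta_m/\rho$. By Lemma \ref{l:tan}(I), success implies $Y\le\rho Z'$, where $Z'=\frac1M\sum_mP_mg\pi_m/\beta_m$ has mean at most $\cP$. Lemma \ref{l:lotto} provides $Y$ of mean $\cJ$ for which the success probability is at most $\E L(\rho\cP/\cJ)$.

The outer bounds follow by applying Jensen's inequality to the bounds just obtained on outage and on success.
\end{IEEEproof}

Thus the choice of feedback rule is worth at most a factor $(1+\sigma^2/\cJ)\,\E\theta\,\E g$ in transmitter power.

\section{Full Feedback versus No Feedback. Low and High Transmitter Power}\label{s:rev}

\begin{thm}\label{t:rev}
Assume Nakagami fading with $Ma\ge1$, and fix $R$, $\cJ$ and $\sigma^2>0$.

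(I) For all sufficiently small $\cP$, $\Vf<\Vn$.

(II) For all sufficiently large $\cP$, $\Vf>\Vn$. More precisely, let $\cP\to\infty$. If $Ma=1$, then $\Vf/\Vn\to\infty$. If $Ma>1$, then $\E\theta<\infty$ and
\[
\limsup\frac{\cP\Vn}{\cJ}<\lim\frac{\cP\Vf}{\cJ}=\frac{\E\theta}2 .
\]
Moreover, if $Ma>1$, then $\limsup V_S/\Vf\le1$ for every fixed rule $S$.
\end{thm}

The proof is in Appendix \ref{a:rev}. The last statement says that full feedback is asymptotically the worst rule.

The following notion explains the reversal. Say that $X\ge0$ \emph{covers} a positive random variable $\rho$ if $X$ is independent of $\rho$ and
\[
\Pr(X\le j\rho)\le j\qquad\text{for all }j\ge0 .
\]
If the transmitter's level is proportional to a cover of $\theta$, then each unit of jamming power buys a bounded amount of outage. The uniform law on $[0,\E\theta]$ is a cover, and its mean $\E\theta/2$ already matches the performance of full feedback. But a jammer who does not know $\theta$ wastes power by overshooting when it aims at the top of this range. The transmitter can therefore trim the top and obtain a cheaper cover. Theorem \ref{t:flat} guarantees that unequal jamming cannot exploit the change.

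\subsection{Numerical results}

Take $M=1$, Rayleigh fading and $\sigma^2=\cJ$, as in the comparison made in \cite{awk}. Put $x=(e^R-1)\cJ/\cP\le1/2$. By (\ref{e:M1}) and Theorem \ref{t:bounds},
\[
\Vn=1-e^{-2x},\qquad \Vf\ge1-e^{-x}-\frac{1-(1+x)e^{-x}}{2x}+\frac x2\int_x^\infty\frac{e^{-h}}h\,dh .
\]
\begin{center}
\begin{tabular}{|l|c|c|c|}\hline
$x$&$0.05$&$0.01$&$0.001$\\\hline
$\Vn$&$0.0952$&$0.0198$&$0.00200$\\\hline
lower bound on $\Vf$&$0.0983$&$0.0276$&$0.00391$\\\hline
\end{tabular}
\end{center}
Feedback is already harmful at an outage probability of $9.5\%$. At $0.2\%$ it raises the outage probability by at least $95\%$.

\section{Many Subchannels. The Best and the Worst Feedback}\label{s:large}

Assume Nakagami fading and fix $R$. Define $\theta_0$, $q_0$ and $v$ by
\[
\E\log(1+\theta_0h_1)=R,\qquad q_0=\E\frac{\theta_0h_1}{1+\theta_0h_1},\qquad v=\frac{\mathrm{Var}\log(1+\theta_0h_1)}{q_0^2}.
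\]
Let $\mathcal A$ be the event $\sum_mq_m\ge Mq_0/2$. Its probability tends to $1$ as $M\to\infty$. Let
\[
H(x)=\E[\theta;\ \mathcal A,\ \theta\le x]\,\big/\,\E[\theta;\mathcal A]
\]
be the size-biased distribution function of $\theta$ on $\mathcal A$. We call \emph{folded feedback} the rule
\[
S=\big|H(\theta)-\tfrac12\big|\ \text{ on }\mathcal A,\qquad S=\bh\ \text{ outside }\mathcal A .
\]
On $\mathcal A$ it reports how far the channel's quantile lies from the median, but not on which side.

\begin{thm}\label{t:large}
Assume Nakagami fading and $\sigma^2=0$. Fix $t=\cP/\cJ\ne\theta_0$, and let $M\to\infty$. Write
\[
V_-=L\big(1/(t\,\E g)\big),\qquad V_+=L(\E\theta/t),
\]
so that $V_-\le V_S\le V_+$ for every rule $S$.

(I) Both bounds tend to $L(\theta_0/t)$, and
\[
V_+-V_-=\frac{v}{2M}\min\Big(\frac{\theta_0}t,\frac t{\theta_0}\Big)+o(1/M).
\]

(II) There is $c>0$ such that $V_-+c/M\le\Vn\le V_+-c/M$ for all large $M$.

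(III) If $t<\theta_0$, then $\Vf=V_-+o(1/M)$. If $t>\theta_0$, then $\Vf=V_+-o(1/M)$.

(IV) If $t>\theta_0$, then folded feedback achieves $V_S=V_-+o(1/M)$.

In particular, $\inf_SV_S=V_-+o(1/M)$.
\end{thm}

The proof is in Appendix \ref{a:large}. Note that $t>\theta_0$ means that the limiting outage probability is below $1/2$. The difference $\Vf-\Vn$ vanishes, as expected in \cite{awk}, and its exact order is $1/M$. It is negative when the limiting outage probability is above $1/2$ and positive when it is below.

\section{Conclusions}

Randomizing the frame power removes the difficulty of the outage game without feedback. Under Nakagami fading with ambient noise, both players use flat allocations, and the $M$ subchannels act as a single channel of gain $g$. We have also seen that public feedback favors a weak transmitter and can harm a strong one. With many subchannels and no ambient noise, a link with outage probability below $1/2$ does better with silence than with full CSI, and better still with folded feedback.

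Some questions remain open. We characterize the finitely many equilibrium levels by (\ref{e:kkt}), but give them in closed form only for a single Rayleigh subchannel. We have also not determined the best feedback rule for finite $M$, or for fixed $\sigma^2>0$, where the water-filling gain observed in \cite{aw} must be taken into account.

\appendices

\section{Low and High Power: Proof of Theorem \ref{t:rev}}\label{a:rev}

Throughout the appendices, $U$ is uniform on $[0,1]$ and independent of everything else.

\subsection{Low power}

Let $\chi(x)=\E(xU-\sigma^2)_+=(x-\sigma^2)_+^2/(2x)$. This function is convex, and strictly convex for $x>\sigma^2$. Choose $k$ with $\chi(k\E g)=\cJ$.

Without feedback, let the jammer use the flat level $(kU\E g-\sigma^2)_+$, which has mean $\cJ$. By Lemma \ref{l:tan}(I), success implies $kU\E g\le g\sum_m\pi_mP_m$. By symmetry $\E[g\pi_m]=\E g/M$. Hence
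\begin{equation}\label{e:low}
1-\Vn\le\cP/k .
\end{equation}

Since $g$ is not constant, $\E\chi(kg)>\cJ$. Choose $G$ so large that the event $\mathcal B=\{\sigma^2<kg\le G\}$ satisfies $\E[\chi(kg);\mathcal B]>\cJ$. With full feedback, let the transmitter play $P_m=M\pi_m\theta X$. On $\mathcal B$, the variable $X$ has constant density $\nu$ on $[\sigma^2,kg]$ and its remaining mass at $0$. Outside $\mathcal B$, $X=0$. The power constraint fixes $\nu$ through
\[
\cP=\nu\,\E\Big[\frac{k^2g^2-\sigma^4}{2g};\mathcal B\Big].
\]
For small $\cP$ we have $\nu G\le1$, so this is a valid strategy. By Lemma \ref{l:tan}(II), the frame succeeds whenever $X\ge\bar J+\sigma^2$. Therefore
\[
1-\Vf\ge\nu\big(\E[kg-\sigma^2;\mathcal B]-\cJ\big)>\nu\,\E[kg-\sigma^2-\chi(kg);\mathcal B]=\cP/k .
\]
Together with (\ref{e:low}), this proves (I).

\subsection{High power}

By (\ref{e:Phi}), $\Phi(x)/x^{Ma}$ is decreasing and has a finite positive limit at $0$. Since $\Pr(\theta>y)=\Phi(1/y)$, it follows that $\E\theta<\infty$ exactly when $Ma>1$. Theorem \ref{t:bounds} and Fatou's lemma give
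\begin{equation}\label{e:fatou}
\liminf\cP\Vf/\cJ\ge\E\theta/2 .
\end{equation}

If $Ma=1$, then $\Phi(x)\le Cx$. Constant flat power and Theorem \ref{t:flat}(II) give $\Vn\le C(\cJ+\sigma^2)/\cP$. The right side of (\ref{e:fatou}) is infinite, so $\Vf/\Vn\to\infty$.

Now let $Ma>1$, and fix a rule $S$ and $\eta\in(0,1)$. With $\alpha_m$ as in (\ref{e:Z}), let the transmitter play
\[
P_m=M\alpha_m(b+kU),\qquad b=\eta\cP/\E\theta,\qquad k=2(1-\eta)\cP/\E\theta .
\]
Its mean power is $\cP$, and outage implies $b+kU<Z$. Split (\ref{e:Z}) as $Z=Z_1+\sigma^2Z_2$, where $\E Z_1\le\cJ$ and $Z_2=\frac1M\sum_m\theta\pi_m/\alpha_m$ has mean $1$. Then
\[
V_S\le\cJ/k+\Pr(\sigma^2Z_2>b)=\cJ/k+o(1/\cP).
\]
Letting $\eta\to0$ gives $\limsup\cP V_S/\cJ\le\E\theta/2$. With (\ref{e:fatou}), this proves the claims about $\Vf$ and $V_S$.

Next let $X$ cover $\theta$. Without feedback, the transmitter uses the flat level $\eta\cP+kX$ with $k=(1-\eta)\cP/\E X$. By Theorem \ref{t:flat}(II) we may assume that the jammer is flat. Against level $j$, outage implies $kX<j\theta$ or $\eta\cP<\sigma^2\theta$. Thus $\Vn\le\cJ/k+o(1/\cP)$, and $\limsup\cP\Vn/\cJ\le\E X$.

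It remains to find a cover of mean less than $\E\theta/2$. Let $\delta=4^{-Ma}$ and $X=\min(U,1-\delta)\,\E\theta$. Its mean is $(1-\delta^2)\E\theta/2$. For $j>0$ put $\omega=j\theta/\E\theta$. Then
\begin{align*}
\Pr(X\le j\theta)&=j-\E(\omega-1)_++\E[1-\omega;\ 1-\delta\le\omega<1]\\
&\le j-\Pr(\omega>2)+\delta\Pr(\omega>1/2)\le j .
\end{align*}
The last step uses $\Phi(x/4)\ge4^{-Ma}\Phi(x)$. \hfill$\blacksquare$

\section{Many Subchannels: Proof of Theorem \ref{t:large}}\label{a:large}

Put $\epsilon=\sqrt{v/M}$. Positive constants $c,C$ do not depend on $M$ and may change from line to line. All statements are for large $M$.

\subsection{Fluctuations of $\theta$, and parts (I) and (III)}

\begin{lemma}\label{l:clt}
The variable $\zeta=\epsilon^{-1}\log(\theta/\theta_0)$ converges in law to $\mathcal N(0,1)$, and $\E e^{2|\zeta|}\le C$.
\end{lemma}

\begin{IEEEproof}
Let $\ell_m(y)=\log(1+\theta_0e^yh_m)$. Then $\log(\theta/\theta_0)>y$ if and only if $\sum_m\ell_m(y)<MR$. For $y=\epsilon z$, the sum has mean $M(R+q_0\epsilon z)+O(1)$ and variance $Mq_0^2v(1+o(1))$. Lyapunov's central limit theorem gives the first claim.

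Fix a large $y_0$. For $y>y_0$, Markov's inequality gives
\begin{align*}
\Pr\Big(\sum_m\ell_m(y)<MR\Big)&\le\big(e^{aR/2}\,\E(\theta_0e^yh_1)^{-a/2}\big)^M\le e^{-cMy},\\
\Pr\Big(\sum_m\ell_m(-y)\ge MR\Big)&\le\Pr(\bar h\ge Re^y/\theta_0)\le\big(2^ae^{-Re^y/(2\theta_0)}\big)^M\le e^{-cMy}.
\end{align*}
For $0<y\le y_0$, the variables $\ell_m(\pm y)$ have uniformly bounded exponential moments, and their means differ from $R$ by at least $cy$. Bernstein's inequality then bounds both probabilities by $e^{-cMy^2}$. Hence $\Pr(|\zeta|>z)\le2\exp(-c\min(z^2,\sqrt Mz))$, which gives the second claim.
\end{IEEEproof}

By the lemma, $\E\theta=\theta_0(1+o(\epsilon))$ and $\E g=(1+o(\epsilon))/\theta_0$. With $\zeta'$ an independent copy of $\zeta$,
\begin{equation}\label{e:cosh}
\E\theta\,\E g=\E\cosh\big(\epsilon(\zeta-\zeta')\big)=1+\epsilon^2\,\mathrm{Var}\,\zeta+O(\epsilon^4)=1+\frac vM+o(1/M).
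\end{equation}
If $t>\theta_0$, then $V_+-V_-=(\E\theta-1/\E g)/(2t)$. If $t<\theta_0$, then $V_+-V_-=t(\E g-1/\E\theta)/2$. Part (I) follows.

By Theorem \ref{t:bounds}, $\Vf=\E L(\theta/t)=1-\E L(tg)$. For $t>\theta_0$ we get
\[
0\le V_+-\Vf\le\E[\theta/(2t);\ \theta>t]=O(e^{-c/\epsilon}).
\]
For $t<\theta_0$ we get in the same way $0\le\Vf-V_-\le\E[tg/2;\ tg>1]=O(e^{-c/\epsilon})$. This proves (III).

\subsection{No feedback: part (II)}

\begin{lemma}\label{l:cover}
Each of $\rho=\theta/\E\theta$ and $\rho=g/\E g$ has a cover of mean at most $(1-c/M)/2$.
\end{lemma}

\begin{IEEEproof}
In both cases $\E\rho=1$, and $N=\epsilon^{-1}\log\rho$ has the two properties stated for $\zeta$ in Lemma \ref{l:clt}. Let
\[
\psi(z)=\frac{|z|(3-|z|)}{(1+|z|)^4}\ \text{ for }z\le0,\qquad\psi(z)=0\ \text{ for }z>0 .
\]
This function is bounded, Lipschitz and integrable, and $\int\psi=1/6$. It is at most the indicator of $[-3,0]$, and $\psi(z)\le-c/z^2$ for $z\le-4$. For a small constant $d>0$, define
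\[
F(x)=\min(x,1)+d\epsilon\,x\,\psi(\epsilon^{-1}\log x).
\]
On $(0,1)$ we have $F'=1+d\epsilon\psi+d\psi'>0$. So $F$ is a continuous distribution function on $[0,1]$, with mean
\[
\frac12-d\epsilon^2\int e^{2\epsilon z}\psi(z)\,dz=\frac12-d\epsilon^2\Big(\frac16+o(1)\Big).
\]

We must check that $\E F(j\rho)\le j$ for $j=e^{\epsilon y}$ with $y\le0$. We have
\[
\E F(j\rho)=j-\E(j\rho-1)_++d\epsilon j\,\E[\rho\,\psi(y+N)].
\]
For $y\le-5$, retain the negative contribution of the event $|N|\le1$. This gives
\[
\E[\rho\,\psi(y+N)]\le\E[\rho;\ N\ge|y|-3]-c/y^2\le Ce^{-|y|}-c/y^2 .
\]
The right side is negative for $y\le-y_1$, where $y_1$ depends on neither $M$ nor $d$. For $-y_1\le y\le0$, the last term of $\E F(j\rho)$ is at most $d\epsilon$, while
\[
\E(j\rho-1)_+\ge\epsilon\,\E(N-y_1)_+\ge c_1\epsilon
\]
for some constant $c_1>0$. It suffices to take $d\le c_1$.
\end{IEEEproof}

Let $X$ cover $\theta$ with mean $\kappa$, and put $r=2\kappa/t$. If $r\le1$, the transmitter uses the flat level $\cP X/\kappa$. If $r>1$, it uses the flat level $2\cJ X$ with probability $1/r$ and is otherwise silent. Against any flat jammer, the outage probability is at most $r/2$ in the first case and at most $1-1/r+1/(2r)$ in the second. Theorem \ref{t:flat}(II) extends this to all jammers, since a vector with a zero entry causes no outage against a positive level. So $\Vn\le L(2\kappa/t)$.

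Now exchange the roles of the players. Let the jammer use a cover of $g$ with mean $\kappa'$ in the same way, and count its silent frames as successes. Covers are almost surely positive, so Theorem \ref{t:flat}(I) applies to the other frames. We obtain $1-\Vn\le L(2\kappa't)$. By Lemma \ref{l:cover},
\[
L\Big(\frac1{(1-c/M)\,t\,\E g}\Big)\le\Vn\le L\Big(\frac{(1-c/M)\,\E\theta}t\Big).
\]
Since $L'$ is bounded below by a positive constant near $\theta_0/t$, part (II) follows.

\subsection{Folded feedback: part (IV)}

We have $q_m\ge\min(1,\theta/\theta_0)\,\theta_0h_m/(1+\theta_0h_m)$. Lemma \ref{l:clt} and the law of large numbers therefore give $\Pr(\mathcal A)\to1$. On $\mathcal A$,
\begin{equation}\label{e:pi}
\sum_m\pi_m^2\le\max_m\pi_m\le\frac2{q_0M}.
\end{equation}

Put $\hat g=\E[g|S]$ and $\tau=M^{-3/4}$. We construct a transmitter strategy such that, for every fixed jamming vector $\mathbf J$,
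\begin{equation}\label{e:goal}
\Pr(\text{outage}\mid S)\le\bar J,\qquad\E[\bar P\mid S]\le\frac{1+C\tau^2}{2\hat g}.
\end{equation}
Since $\sigma^2=0$, only power ratios matter. Rescaling the strategy to mean power $\cP$ then gives
\begin{equation}\label{e:fold}
V_S\le(1+C\tau^2)\,\frac{\E[1/\hat g]}{2t}.
\end{equation}
Outside $\mathcal A$, the choice $P_m=M\pi_m\theta U$ satisfies (\ref{e:goal}) by Lemma \ref{l:tan}(II). Steps 1 to 3 treat $\mathcal A$, conditionally on $S$.

\emph{Step 1: a cover with no waste.} The function $H$ is continuous. Under the law reweighted by $\theta1_{\mathcal A}$, the variable $H(\theta)$ is uniform. So given $S=s>0$, $\theta$ takes the two values $\theta_\pm=H^{-1}(\frac12\pm s)$, and they are equally likely under that law. Under the original law their probabilities are proportional to $g_\pm=1/\theta_\pm$. Thus
\[
\hat\theta:=\E[\theta|S]=\frac2{g_-+g_+},\qquad\hat g=\frac{g_-^2+g_+^2}{g_-+g_+}.
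\]

Let $\gamma=\theta_-/\theta_+<1$, and let $X_0$ be uniform on the set
\[
\mathcal D=\bigcup_{i\ge0}\big(\gamma^{2i+1}\theta_-,\ \gamma^{2i}\theta_-\big],
\]
whose length is $1/(g_-+g_+)=\hat\theta/2$. The sets $g_-\mathcal D$ and $g_+\mathcal D$ partition $(0,1]$, and their lengths equal the conditional probabilities of $\theta_-$ and $\theta_+$. Hence $X_0g$ is exactly uniform on $(0,1]$. (Such factorizations of a fixed law into independent parts go back at least to \cite{lewis}.) It follows that $X_0$ covers $\theta$ and has mean $1/(2\hat g)$.

\emph{Step 2: smoothing.} Let $T$ be independent and uniform on an interval $[t_1,t_1+\tau]$, placed so that $\E e^{-T}=1$. Then $|T|\le\tau$ and $\E e^T=\E e^T\,\E e^{-T}\le1+C\tau^2$. The transmitter uses the flat level $X=X_0e^T$. This still covers $\theta$, and it satisfies the power bound in (\ref{e:goal}).

Let $F_0$ be the distribution function of $X_0$, and let $f(y)=\Pr(X\le e^y\mid S)$. Then
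\[
f'(y)=\big(F_0(e^{y-t_1})-F_0(e^{y-t_1-\tau})\big)/\tau .
\]
Since $0\le F_0'\le2/\hat\theta$, the function $f(y)-6e^y/(\hat\theta\tau)$ is concave. So for all $y$ and $\xi$,
\begin{equation}\label{e:taylor}
f(y+\xi)\le f(y)+f'(y)\xi+\frac{6e^y}{\hat\theta\tau}(e^\xi-1-\xi).
\end{equation}

\emph{Step 3: unequal jamming.} Fix $\mathbf J$ and put $j=\bar J$. We may assume that all $J_m>0$, since otherwise there is no outage. Let
\[
w_m=2\big(\sqrt{J_m/j}-1\big),\qquad\Delta=\frac1{4M}\sum_mw_m^2 .
\]
Then $\log(J_m/j)\le w_m$, $\bar w=-\Delta$ and $0\le\Delta\le2$. By Lemma \ref{l:tan}(II), outage implies
\[
\log X<\log(j\theta)-\Delta+\xi,\qquad\xi=\sum_m\pi_m(w_m-\bar w).
\]

Condition further on the unordered values of $h_1,\dots,h_M$. They determine $\theta$, $\mathcal A$ and $S$, and their order is uniformly random. Then $\xi$ has mean zero. Its variance is that of a linear permutation statistic, which by (\ref{e:pi}) is
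\[
\frac1{M-1}\sum_m\Big(\pi_m-\frac1M\Big)^2\sum_m(w_m-\bar w)^2\le\frac{C\Delta}M .
\]
Also $|\xi|\le C$, by (\ref{e:pi}) and the Cauchy--Schwarz inequality. So $e^\xi-1-\xi$ has conditional mean at most $C\Delta/M$.

Apply (\ref{e:taylor}) at $y=\log(j\theta)-\Delta$. Average first over the order and then over the unordered values, using that $X$ covers $\theta$. This gives
\[
\Pr(\text{outage}\mid S)\le je^{-\Delta}\Big(1+\frac{C\Delta}{\tau M}\Big)\le j ,
\]
because $\tau M\to\infty$. So (\ref{e:goal}) holds.

\emph{Step 4: the message says almost nothing about the mean gain.} Let $\hat\zeta=\epsilon^{-1}\log(\theta_0\hat g)$. The conditional Jensen inequality gives $\E e^{\pm\hat\zeta}\le\E e^{\mp\zeta}\le C$.

The weight $\theta1_{\mathcal A}/\E[\theta;\mathcal A]$ tends to $1$ in $L^1$. So $\zeta$ is asymptotically $\mathcal N(0,1)$ under the reweighted law too, and $\Pr(\mathcal A,\ S\le s_0)\to2s_0$ for each $s_0<1/2$. Uniformly for $s\le s_0$, the quantiles $\epsilon^{-1}\log(\theta_\pm/\theta_0)$ converge to the normal quantiles of orders $\frac12\pm s$. These two limits are opposite. The formula for $\hat g$ in Step 1 then gives $\theta_0\hat g=1+o(\epsilon)$, uniformly for $s\le s_0$.

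Hence $\hat\zeta\to0$ in probability, and $\mathrm{Var}\,\hat\zeta\to0$ by the moment bound. As in (\ref{e:cosh}),
\[
\E[1/\hat g]\;\E\hat g=1+\epsilon^2\,\mathrm{Var}\,\hat\zeta+O(\epsilon^4)=1+o(1/M).
\]
Finally, $\E\hat g=\E g$ and $\tau^2=o(1/M)$. So (\ref{e:fold}) becomes $V_S\le1/(2t\,\E g)+o(1/M)$, which is $V_-+o(1/M)$ for $t>\theta_0$. \hfill$\blacksquare$

\end{document}
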